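# The Exact Regret of Myopic Pricing and Learning with Finite Inventories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices a finite, perishable stock over consecutive selling seasons and estimates the demand parameters by maximum likelihood. Den Boer and Zwart (2015) proved that a perturbed certainty equivalent strategy has regret $O(\log^2T)$ after $T$ seasons, and gave one instance with a lower bound $\Omega(\log T)$. We show that the regret of their strategy equals $\kappa\log T+\gamma+O(T^{-1/4})$, with an explicit constant $\kappa$. For a class of demand functions that includes linear, exponential and logit demand, the expansion also holds without the perturbation, even with a single unit of stock.

We complement this with a matching lower bound. In every instance, every strategy has regret at least $\kappa\log T-O(1)$ at almost every parameter value. Myopic pricing is therefore optimal up to an additive term that does not grow with the horizon.

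*Key words:* dynamic pricing; certainty equivalent control; maximum likelihood estimation; regret

## 1. Introduction

### 1.1. Introduction and Motivation

A firm that does not know its demand curve must vary its prices to learn it. With unlimited inventory this variation generally has to be introduced on purpose, and regret of order $\sqrt T$ is the best one can guarantee. A hotel or an airline is in a better position. Its optimal price moves with the remaining stock and the remaining time, so ordinary revenue management already produces informative data.

Den Boer and Zwart (2015), henceforth DZ, called this *endogenous learning*. They studied the myopic, or certainty equivalent, rule, which prices as if the current estimate were correct, and added a safeguard that occasionally perturbs the price. Their main theorem bounds the regret of this strategy by $O(\log^2T)$. They left open the gap with their logarithmic lower bound (their Remark 4), the need for the safeguard (their Remark 2), and the case of a single unit of stock (their Section 3.1).

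Behind these questions lies a practical one: how much could the firm gain by replacing the myopic rule with the best conceivable learning strategy? We show that the total gain stays bounded, however long the firm operates.

### 1.2. Contributions

*Exact regret.* Under the hypotheses of the main theorem of DZ, their strategy satisfies
$$\text{Regret}(T)=\kappa\log T+\gamma+O(T^{-1/4})$$
(Theorem 2). The constant $\kappa$ is computed from the dynamic program for one season.

*No safeguard is needed.* The expansion also holds for unperturbed myopic pricing, including with a single unit of stock. If estimates are updated once per season, this needs no further assumption. If they are updated every period, we assume that the no-purchase probability is strongly log-concave, as it is in all three demand models named by DZ. Under this assumption, and after a short initialization, we also prove their conjecture that successive estimates approach each other (Theorem 1).

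*Optimality up to a bounded term.* For every strategy and almost every parameter, the excess of the regret over $\kappa\log T$ is, up to a bounded term, of the same order as the total squared deviation from the myopic prices (Theorem 3). Consequently $\kappa$ is the local minimax constant. Moreover, for any prior with bounded density, a Bayes optimal strategy that knows $T$ gains only $O(1)$ over myopic pricing.

### 1.3. Literature

The closest work is DZ, from which we take the model and the idea of indexing prices by within-season sales histories. We know of no published result that closes their gap. For unlimited inventory, Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) establish the $\sqrt T$ rate. Logarithmic rates are known for well-separated demand families (Broder and Rusmevichientong 2012) and for feature-based pricing with a known noise distribution (Xu and Wang 2021). Szpruch et al. (2021) obtain $O(\log^2T)$ regret in self-exploring episodic control problems, and Slivkins et al. (2025) characterize when greedy play has sublinear regret in finite structured bandits. These results concern the order of the regret.

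Exact logarithmic constants are classical for self-tuning regulators (Lai 1986, Guo 1995). Our constant is the trace of a loss Hessian times an inverse information matrix. The same form appears in Wagenmaker et al. (2021), who show that certainty equivalence is instance optimal, up to constant factors, for a single decision taken after exploration.

Our lower bound is modeled on the almost-every-parameter bound of Rissanen (1984) for universal coding, and on the observation of Barron (1985) that a Bayes mixture can rarely be beaten by much. It also uses the integration by parts behind the van Trees inequality (Gill and Levit 1995). What we add is a way to carry these ideas over to revenue, with data controlled by the competing strategy, while losing only a bounded term. The telescoping argument for Theorem 1 adapts a familiar device for recursive least squares (Lai and Wei 1982, Goodwin and Sin 1984).

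### 1.4. Organization

Section 2 gives the model and the convergence rates of the estimates. Section 3 contains the main results, Section 4 evaluates $\kappa$, and Section 5 treats extensions. The longer proofs follow the references.

**Notation.** We write $|\cdot|$ for the Euclidean or operator norm, $\lambda_{\min}$ for the smallest eigenvalue, and $\|Y\|_q=(E_\beta|Y|^q)^{1/q}$. The letter $K$ denotes a positive constant that may change from line to line. It may depend on the model primitives, on the moment order $q$, and on the initial prices of Section 3.1 when these are used. Unless stated otherwise, it depends on nothing else.

## 2. Model Primitives

### 2.1. Model Formulation

Each season has $S$ periods and starts with $C$ units, where $1\le C<S$. Units left at the end of a season are lost. In period $t$, let $c_t$ be the stock and $s_t\in\{1,\dots,S\}$ the position in the season. If $c_t>0$, the seller charges $p_t\in[p_l,p_h]\subset(0,\infty)$ and observes the demand $d_t\in\{0,1\}$. If $c_t=0$, then $d_t=0$.

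A strategy $\psi$ chooses $p_t$ as a measurable function of past observations and an independent random seed. Let $\mathcal F_k$ be the $\sigma$-algebra generated by the seed and the first $k$ seasons.

### 2.2. Demand Distribution

Given the past, a period with stock produces a sale with probability $h(\beta_0+\beta_1p_t)$. The unknown parameter $\beta=(\beta_0,\beta_1)$ lies in a known compact rectangle $B\subset\mathbb R\times(-\infty,0)$ with nonempty interior. We write $\operatorname{dist}(\beta)$ for its distance to the boundary of $B$.

As in DZ, $h$ is $C^3$ and log-concave, with $0<h<1$ and $\dot h>0$, on the interval
$$J=\{b_0+b_1p: b\in B,\ p\in[p_l,p_h]\}.$$
Put $\underline h=\min_J\min\{h,1-h\}>0$ and $m=h/\dot h$. Log-concavity means $\dot m\ge0$.

### 2.3. Full-information Optimal Solution

Let $V_\beta(c,s)$ be the optimal expected revenue from period $s$ onward with $c$ units, and let $\Delta V_\beta(c,s)=V_\beta(c,s)-V_\beta(c-1,s)$. Then $V_\beta(0,s)=V_\beta(c,S+1)=0$, and for $c\ge1$,
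$$V_\beta(c,s)=V_\beta(c,s+1)+\max_{p\in[p_l,p_h]}\big(p-\Delta V_\beta(c,s+1)\big)h(\beta_0+\beta_1p).\tag{1}$$
We assume that the maximizers $\pi^*_\beta(c,s)$ lie in $(p_l,p_h)$ for all $\beta\in B$. DZ derive this from their standing condition on $p_l$ and $p_h$ (their Lemma 1).

**Lemma 1.** *(i) The price $\pi^*_\beta(c,s)$ is unique and is $C^2$ in $\beta$. (ii) There is a $v>0$ such that $\pi^*_\beta(C,1)-\pi^*_\beta(C,S)\ge v$ for all $\beta\in B$.*

*Proof.* Let $g(p)$ be the function maximized in (1), and let $z=\beta_0+\beta_1p$. Then
$$\dot g(p)=\beta_1\dot h(z)\big[\varphi(p)-\Delta V_\beta(c,s+1)\big],\qquad \varphi(p)=p+m(z)/\beta_1,\tag{2}$$
and $1\le\dot\varphi=1+\dot m(z)\le K$. Hence $\pi^*_\beta(c,s)$ is the unique solution of $\varphi(p)=\Delta V_\beta(c,s+1)$. Since $m$ is $C^2$, the implicit function theorem and backward induction on $s$ show that $\pi^*_\beta$ and $V_\beta$ are $C^2$ in $\beta$.

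A seller with $C$ units in period 2 can follow the optimal policy for $C-1$ units, and offer the last unit once the others are gone. Because $C\le S-1$, all units are then sold with probability at least $\underline h^C$. Thus $\Delta V_\beta(C,2)\ge p_l\underline h^C$, whereas $\Delta V_\beta(C,S+1)=0$. Now (ii) follows from $1\le\dot\varphi\le K$. □

### 2.4. Regret Measure

The regret after $T$ seasons is
$$\text{Regret}_\beta(\psi,T)=T\,V_\beta(C,1)-\sum_{t=1}^{TS}E_\beta[p_td_t].$$
Let $\mu_\beta(c,s)$ be the probability that the optimal policy visits $(c,s)$. For each state with $c\ge1$, write $\pi=\pi^*_\beta(c,s)$, $x=(1,\pi)^\top$ and $z=x^\top\beta$. Summing over these states, define
$$I(\beta)=\sum\mu_\beta(c,s)\frac{\dot h(z)^2}{h(z)(1-h(z))}\,xx^\top,$$
$$W(\beta)=\sum\mu_\beta(c,s)\,|\beta_1|\dot h(z)(1+\dot m(z))\,\nabla_\beta\pi\,\nabla_\beta\pi^\top .$$
The matrix $I(\beta)$ is the Fisher information of an optimally priced season. It is positive definite by Lemma 1(ii). The matrix $W(\beta)$ measures the revenue lost by pricing with a slightly wrong parameter. Our constant is
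$$\kappa(\beta)=\tfrac12\operatorname{tr}\big(W(\beta)I(\beta)^{-1}\big).\tag{3}$$

### 2.5. Parameter Estimation

With $x_t=(1,p_t)^\top$, the log-likelihood is
$$L_t(b)=\sum_{i\le t,\ c_i>0}\big[d_i\log h(x_i^\top b)+(1-d_i)\log(1-h(x_i^\top b))\big].$$
Let $\hat\beta_t$ be its lexicographically smallest maximizer over $B$, with $\hat\beta_0\in B$ fixed arbitrarily. Write $b_k=\hat\beta_{kS}$ and $\theta_k=b_k-\beta$.

To compare a strategy with myopic pricing, we describe it one season at a time. A *node* is a sequence of fewer than $S$ demands that contains fewer than $C$ sales. Each node determines a state $(c,s)$ with $c\ge1$. A *plan* $u$ is a vector of admissible prices, one for each node.

Every strategy amounts to choosing an $\mathcal F_{k-1}$-measurable plan $u_k$ for season $k$. This includes strategies that keep learning during the season. Let $u^*(b)$ be the plan that charges $\pi^*_b$ at every node, and put
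$$\delta_k=u_k-u^*(b_{k-1}),\qquad N_k=\sum_{j\le k}|\delta_j|^2,\qquad G_k=\{N_k\le\sqrt k\}.\tag{4}$$
Thus $N_k$ is the cumulative squared deviation from the myopic plans.

### 2.6. Convergence Rates of Parameter Estimates

Let $\mathcal B_k$ be the set of all maximizers over $B$ of $L_{kS}+R$, where $R$ ranges over the log-likelihoods of at most $S$ further observations at admissible prices. This set contains $b_k$ and every value that $\hat\beta_t$ can take during season $k+1$. With $Z_k=\nabla L_{kS}(\beta)$, define
$$r_k=\sup_{b\in\mathcal B_k}|b-\beta|,\qquad \eta_k=\sup_{b\in\mathcal B_k}\big|b-\beta-I(\beta)^{-1}Z_k/k\big|,$$
and let $\alpha_k(\beta)=k^{-1/4}+\mathbf 1\{\operatorname{dist}(\beta)<k^{-1/4}\}$.

**Proposition 1.** *For every strategy and all $\beta\in B$, $k\ge1$ and $q\ge1$:*

*(a)* $\|r_k\mathbf 1_{G_k}\|_q\le Kk^{-1/2}$;

*(b)* $\|\eta_k\mathbf 1_{G_k}\|_q\le Kk^{-1/2}\alpha_k(\beta)$;

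*(c)* $\Big|E_\beta\big[\tfrac12\theta_k^\top W(\beta)\theta_k\mathbf 1_{G_k}\big]-\dfrac{\kappa(\beta)}k\Big|\le\dfrac Kk\big(\alpha_k(\beta)+P_\beta(G_k^c)^{1/2}\big)$.

DZ use a mean square rate of order $\log(k)/k$, which is the source of their second logarithm. Part (a) removes that factor, and parts (b) and (c) identify the constant.

## 3. Main Result: the Exact Cost of Endogenous Learning

### 3.1. Endogenous Learning

When the estimate is updated every period, its movements might cancel the price changes caused by the passage of time. We show that this can happen in only boundedly many of the seasons in which nothing is sold. For this we assume
$$\frac{d^2}{dz^2}\log(1-h(z))<0\quad\text{on }J.\tag{5}$$
Linear, exponential and logit demand all satisfy (5).

Call a period with stock *curved* if $d_t=0$, or if $d_t=1$ and $(\log h)''<0$ throughout $J$. Let $P_t$ be the sum of $x_ix_i^\top$ over the curved periods $i\le t$.

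Fix two distinct admissible prices $p'$ and $p''$. The *initialization* charges $p'$ until a curved period occurs, and then $p''$ until a second one occurs, in period $\tau$. For linear and logit demand this simply uses each price once, as in DZ. For exponential demand each price is kept until it has been refused once.

**Theorem 1.** *Assume (5), and start with the initialization.*

*(i) Whatever prices are used afterwards, $E_\beta\sum_{t>\tau}|\hat\beta_t-\hat\beta_{t-1}|^4\le K$. In particular, $\hat\beta_t-\hat\beta_{t-1}\to0$ almost surely.*

*(ii) Suppose that $p_t=\pi^*_{\hat\beta_{t-1}}(c_t,s_t)$ in every period $t>\tau$ with stock. Let $Q_k$ be the number of seasons among the first $k$ in which nothing is sold. Then, on every sample path,*
$$\lambda_{\min}(P_{kS})\ge Q_k/K-K\qquad\text{for all }k.$$

Each season has conditional probability at least $\underline h^S$ of ending without a sale, so information grows linearly. The argument does not need price dispersion in every season, and therefore covers $C=1$.

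### 3.2. Pricing Strategies

> **Strategy $\Phi_0$.** Run the initialization. In every later period with stock, charge $\pi^*_{\hat\beta_{t-1}}(c_t,s_t)$.

> **Strategy $\Phi_{\rm seas}$** (DZ, Remark 3). In season $k$, use the plan $u^*(b_{k-1})$.

> **Strategy $\Phi(\epsilon)$** (DZ, Section 3.2), with $0<\epsilon<(p_h-p_l)/4$. Use distinct prices in periods 1 and 2. In each later period $t$ with stock, estimate $\beta$ by a zero of $\nabla L_{t-1}$ in $B$ of largest likelihood, or by $\hat\beta_{t-1}$ if there is no zero. Compute the optimal price for this estimate. Charge it, unless both of the following hold:
> - $c_t=1$ or $s_t=S$;
> - this price and the earlier prices of the season are pairwise less than $\epsilon$ apart.
>
> In that case move the price by $2\epsilon$, staying in $[p_l,p_h]$.

For $\Phi(\epsilon)$ only, we use the following published result.

**Fact** (DZ, Theorem 1). *If $1<C<S$, there is a $v_0>0$ such that every $\beta\in B$ has a neighborhood with the following property. If each price in a season is optimal for some parameter of $B$ in that neighborhood, possibly a different one in each period, then two periods with stock have prices at least $v_0/2$ apart.*

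### 3.3. Exact Asymptotics of the Regret

**Theorem 2.** *Let $1\le C<S$, let $\beta$ be an interior point of $B$, and let $\psi$ be one of the following:*

*(i) $\Phi_0$, where (5) holds;*

*(ii) $\Phi_{\rm seas}$;*

*(iii) $\Phi(\epsilon)$, where $C>1$ and $\epsilon<v_0/2$.*

*Then there is a real number $\gamma_\psi(\beta)$ such that, as $T\to\infty$,*
$$\mathrm{Regret}_\beta(\psi,T)=\kappa(\beta)\log T+\gamma_\psi(\beta)+O(T^{-1/4}).\tag{6}$$
*In cases (i) and (ii), for all $T\ge1$ and all interior $\beta$,*
$$\big|\mathrm{Regret}_\beta(\psi,T)-\kappa(\beta)\log T\big|\le K\big(1+\log^+(1/\operatorname{dist}(\beta))\big).\tag{7}$$

Case (iii) is the setting of the $O(\log^2T)$ theorem of DZ. The proof shows that the expected loss in season $k+1$ is $\kappa(\beta)/k+O(k^{-5/4})$.

**Remark 1.** We do not settle whether $\Phi_0$ satisfies (6) when (5) fails. Also, $C$ and $S$ are fixed throughout, as in DZ, and our constants $K$ may grow rapidly with them.

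### 3.4. Lower Bound on the Regret

The next theorem applies to all strategies and does not require (5).

**Theorem 3.** *Let $1\le C<S$. There is a constant $K_0$, depending only on the model primitives, with the following property. For every strategy $\psi$ there is a function $\Gamma_\psi:B\to[0,\infty]$ with $\int_B\Gamma_\psi(\beta)\,d\beta\le K_0$ such that, for all $\beta\in B$ and $T\ge1$,*
$$\frac{E_\beta[N_T]}{K_0}-\Gamma_\psi(\beta)\ \le\ \mathrm{Regret}_\beta(\psi,T)-\kappa(\beta)\log T\ \le\ K_0E_\beta[N_T]+\Gamma_\psi(\beta).\tag{8}$$

Thus, at almost every $\beta$, a strategy has regret $\kappa(\beta)\log T+O(1)$ if and only if $\sum_kE_\beta|\delta_k|^2<\infty$. Any larger amount of price experimentation causes an unbounded extra loss.

The proof converts each deviation from the myopic plan into a bet on the outcome of the season. To leading order, the expected gain of the bet is the revenue that the deviation recovers from the estimation error. Under a uniform prior these bets are almost fair, so a maximal inequality limits their gains at all horizons at once.

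**Corollary 1.** *Let $\Phi$ be $\Phi_{\rm seas}$, or $\Phi_0$ if (5) holds.*

*(i) For every strategy $\psi$ and almost every $\beta$,*
$$\sup_T\big[\mathrm{Regret}_\beta(\Phi,T)-\mathrm{Regret}_\beta(\psi,T)\big]<\infty.$$

*(ii) For every prior $\lambda$ on $B$ with density at most $M$, and every $T$,*
$$\int\mathrm{Regret}_\beta(\Phi,T)\,d\lambda\le\inf_\psi\int\mathrm{Regret}_\beta(\psi,T)\,d\lambda+KM.$$

*(iii) For every closed disc $B'$ of positive radius in the interior of $B$,*
$$\lim_{T\to\infty}\frac{\inf_\psi\sup_{\beta\in B'}\mathrm{Regret}_\beta(\psi,T)}{\log T}=\max_{B'}\kappa,$$
*and $\Phi$ attains this limit.*

*Proof.* The right side of (7) is integrable over $B$, and $K_0$ does not depend on $\psi$. Hence (7) and (8) give (i) and (ii). The upper bound in (iii) follows from (7). For the lower bound, average (8) over $\{\beta\in B':\kappa(\beta)>\max_{B'}\kappa-\epsilon\}$, which has positive area because $\kappa$ is continuous. Let $T\to\infty$ and then $\epsilon\to0$. □

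**Remark 2.** The exceptional null set in (i) cannot be avoided. The strategy that always uses $u^*(b)$ has zero regret when $\beta=b$.

## 4. Numerical Illustration

The derivatives in (3) can be computed along with the optimal policy. Put $z=\beta_0+\beta_1\pi^*_\beta(c,s)$. Equations (1) and (2) give
$$z+m(z)=\beta_0-|\beta_1|\Delta V_\beta(c,s+1),\qquad |\beta_1|V_\beta(c,s)=|\beta_1|V_\beta(c,s+1)+m(z)h(z).$$
By backward induction, $z$ and $|\beta_1|V_\beta$ do not depend on $\beta_1$. Differentiating in $\beta_0$ shows that $y=\partial(|\beta_1|V_\beta)/\partial\beta_0$ satisfies
$$y(c,s)=y(c,s+1)+h(z)\big(1-\Delta y(c,s+1)\big).$$
So $y$ is the expected number of remaining sales, and
$$\nabla_\beta\pi^*_\beta(c,s)=\frac1{|\beta_1|}\Big(1-\frac{1-\Delta y(c,s+1)}{1+\dot m(z)},\ \ \pi^*_\beta(c,s)\Big)^{\!\top}.$$
The second coordinate never vanishes, so $\kappa(\beta)>0$ in every instance.

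For example, take $h(z)=z$, $C=1$, $S=2$, prices in $[0.3,0.4]$, and a small rectangle $B$ around $\beta=(2/3,-1)$.

| State | $\mu_\beta$ | Price | Sale probability | Price gradient |
|---|---|---|---|---|
| $(1,1)$ | $1$ | $7/18$ | $5/18$ | $(2/3,\ 7/18)$ |
| $(1,2)$ | $13/18$ | $1/3$ | $1/3$ | $(1/2,\ 1/3)$ |

Formula (3) gives
$$\kappa=\Big(\frac{65}{36}+\frac{196}{117}\Big)+\frac{13}{18}\Big(\frac{65}{36}+\frac{25}{13}\Big)\approx6.17 .$$
An optimally priced season earns $61/324$ on average. In the long run, each doubling of the horizon therefore adds a loss of $\kappa\log2$, about 23 seasons of revenue.

## 5. Extensions

### 5.1. Other Decision Problems

DZ suggest that endogenous learning extends to other parametric Markov decision problems. Our proofs give a precise version. Suppose that in each episode a plan $u$ is chosen from a compact box, and an outcome from a finite set is drawn with probabilities $f(\cdot\mid u,\beta)$. The parameter lies in a compact box $B\subset\mathbb R^d$ with nonempty interior, and the expected loss of the episode is $\rho(u,\beta)$. Assume the following.

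- **(M1)** $f$ is positive and $C^3$ in $(u,\beta)$.
- **(M2)** There are a $C^2$ map $u^*$ from $B$ to plans and a Lipschitz, positive definite matrix function $H$ for which (EC.7) below holds.
- **(M3)** For some $\nu>0$, every plan $u$ within distance $\nu$ of $u^*(B)$ satisfies $\mathrm{KL}\big(f(\cdot\mid u,\beta)\,\|\,f(\cdot\mid u,b)\big)\ge|b-\beta|^2/K$ for all $b,\beta\in B$. Here KL is the Kullback–Leibler divergence.

Define $\kappa$ by (3), where $I(\beta)$ is the Fisher information at the plan $u^*(\beta)$, $W=(Du^*)^\top H\,Du^*$, and $Du^*$ is the Jacobian of $u^*$.

**Theorem 4.** *Under (M1)–(M3), Theorem 3 holds, and Theorem 2 and Corollary 1 hold for $\Phi_{\rm seas}$.*

### 5.2. Booking Curves

Let the sale probability be $h(\beta_0+\beta_1p+\beta_2s)$, under the same assumptions on $h$, on the sign of $\beta_1$, and on interior optimal prices. For this model DZ (Section 5.2.1) state a sufficient condition for endogenous learning, without verifying it. We show that Theorem 4 applies whenever $2\le C<S$.

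Condition (M1) is immediate, and the proofs of Lemma 1(i) and Lemma EC.1 give (M2) unchanged. For (M3), note that period $S-1$ has a node with one unit left and a node with two. Their marginal values are $\Delta V_b(1,S)\ge p_l\underline h$ and $\Delta V_b(2,S)=0$. By (2), their prices differ by at least $1/K$ in $u^*(b)$, and hence in all sufficiently close plans.

Add any node of period $S$. The three vectors $(1,p,s)$ have a determinant whose absolute value is that price difference. The chain rule argument of Lemma EC.2 now gives (M3).

## References

Adams, R. A., J. J. F. Fournier. 2003. *Sobolev Spaces*, 2nd ed. Academic Press.

Barron, A. R. 1985. Logically smooth density estimation. Ph.D. thesis, Stanford University.

Broder, J., P. Rusmevichientong. 2012. Dynamic pricing under a general parametric choice model. *Operations Research* **60**(4) 965–980.

den Boer, A. V., B. Zwart. 2015. Dynamic pricing and learning with finite inventories. *Operations Research* **63**(4) 965–978.

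Gill, R. D., B. Y. Levit. 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**(1/2) 59–79.

Goodwin, G. C., K. S. Sin. 1984. *Adaptive Filtering Prediction and Control*. Prentice-Hall.

Guo, L. 1995. Convergence and logarithm laws of self-tuning regulators. *Automatica* **31**(3) 435–450.

Keskin, N. B., A. Zeevi. 2014. Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. *Operations Research* **62**(5) 1142–1167.

Lai, T. L. 1986. Asymptotically efficient adaptive control in stochastic regression models. *Advances in Applied Mathematics* **7**(1) 23–45.

Lai, T. L., C. Z. Wei. 1982. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* **10**(1) 154–166.

Rissanen, J. 1984. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory* **30**(4) 629–636.

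Slivkins, A., Y. Xu, S. Zuo. 2025. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010.

Szpruch, L., T. Treetanthiploet, Y. Zhang. 2021. Exploration-exploitation trade-off for continuous-time episodic reinforcement learning with linear-convex models. arXiv:2112.10264.

Wagenmaker, A., M. Simchowitz, K. Jamieson. 2021. Task-optimal exploration in linear dynamical systems. arXiv:2102.05214.

Xu, J., Y.-X. Wang. 2021. Logarithmic regret in feature-based dynamic pricing. arXiv:2102.10221.

# Proofs

Section EC.1 proves Proposition 1 and the theorems. It uses four lemmas, which are stated and proved in Section EC.2.

Let $\omega_k$ be the demand sequence of season $k$. Given $\mathcal F_{k-1}$, it has probabilities $f(\cdot\mid u_k,\beta)$, where $f$ is $C^3$ and $f\ge\underline h^S$ on the sequences with at most $C$ sales. Let $I(u,\beta)$ be the Fisher information of $f(\cdot\mid u,\beta)$. It is Lipschitz, and $I(u^*(\beta),\beta)=I(\beta)$. Let $\rho(u,\beta)$ be $V_\beta(C,1)$ minus the expected revenue of plan $u$, and put $\rho_k=\rho(u_k,\beta)$. Then
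$$L_{kS}(b)=\sum_{j\le k}\log f(\omega_j\mid u_j,b),\qquad \text{Regret}_\beta(\psi,T)=\sum_{k\le T}E_\beta[\rho_k].$$

A plan is *$\epsilon$-dispersed* if two of its prices at nodes without any sale differ by at least $\epsilon$. By Lemma 1(ii), every plan within distance $v/4$ of some $u^*(b)$ is $(v/2)$-dispersed. Let $U_k(\epsilon)$ count the plans among $u_1,\dots,u_k$ that are not $\epsilon$-dispersed, and put $U_k=U_k(v/2)$. Then $U_k\le KN_k$.

We repeatedly use a consequence of the Azuma–Hoeffding inequality: a sum of $k$ uniformly bounded martingale differences has $L^q$ norm at most $K\sqrt k$. In particular, $\|Z_k\|_q\le K\sqrt k$.

## EC.1. Proofs of Main Theorems

### Proof of Proposition 1

(a) On $G_k$ we have $U_j\le K\sqrt k$ for all $j\le k$. Lemma EC.3 gives $r_j\le K(\zeta_j+\sqrt k)/j$ on $G_k$, where $\|\zeta_j\|_q\le K\sqrt j$. Take $j=k$.

(b) Put $Y_k=\sum_{j\le k}|u_j-u^*(\beta)|$. By Cauchy–Schwarz and the Lipschitz continuity of $u^*$,
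$$Y_k\le\sqrt{kN_k}+K+K\sum_{1\le j<k}r_j .$$
The bound on $r_j$ just obtained gives $\|Y_k\mathbf 1_{G_k}\|_q\le Kk^{3/4}$.

The process $\nabla^2L_{kS}(\beta)+\sum_{j\le k}I(u_j,\beta)$ is a martingale with bounded increments, and $|\sum_{j\le k}I(u_j,\beta)-kI(\beta)|\le KY_k$. Therefore $F_k=\nabla^2L_{kS}(\beta)+kI(\beta)$ satisfies $\|F_k\mathbf 1_{G_k}\|_q\le Kk^{3/4}$.

If $r_k<\operatorname{dist}(\beta)$, every $b\in\mathcal B_k$ is an interior maximizer of some $L_{kS}+R$, so $|\nabla L_{kS}(b)|=|\nabla R(b)|\le K$. The third derivatives of $L_{kS}$ are bounded by $Kk$. Expanding $\nabla L_{kS}$ around $\beta$ gives
$$k\eta_k\le K\big(1+|F_k|\,r_k+kr_k^2\big).$$
By (a) and Hölder's inequality, the right side times $\mathbf 1_{G_k}$ has $L^q$ norm at most $Kk^{1/4}$.

Suppose $\operatorname{dist}(\beta)\ge k^{-1/4}$. By (a) with exponent $3q$, the remaining event $G_k\cap\{r_k\ge\operatorname{dist}(\beta)\}$ has probability at most $Kk^{-3q/4}$. Since always $\eta_k\le K$, we obtain $\|\eta_k\mathbf 1_{G_k}\|_q\le Kk^{-3/4}$. If instead $\operatorname{dist}(\beta)<k^{-1/4}$, use $\eta_k\le r_k+K|Z_k|/k$.

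(c) Drop the argument $\beta$ and put $\xi=I^{-1}Z_k/k$. We have $|\theta_k^\top W\theta_k-\xi^\top W\xi|\le K\eta_k(r_k+|\xi|)$, whose expectation on $G_k$ is at most $K\alpha_k/k$. By Cauchy–Schwarz,
$$E[\xi^\top W\xi\,\mathbf 1_{G_k^c}]\le Kk^{-1}P(G_k^c)^{1/2}.$$
Finally, $E[Z_kZ_k^\top]=\sum_{j\le k}E[I(u_j,\beta)]$ differs from $kI$ by at most $KE[Y_k]\le K(k^{3/4}+kP(G_k^c))$. Hence
$$\big|\tfrac12E[\xi^\top W\xi]-\kappa/k\big|\le Kk^{-1}\big(k^{-1/4}+P(G_k^c)\big).$$
Adding the three errors proves (c). □

### Proof of Theorem 1

(i) The estimate does not change in periods without stock. Let $t>\tau$ be a period with stock, and put $D_t=\hat\beta_t-\hat\beta_{t-1}$. All terms of $L_t$ are concave, and curved periods give terms that are strongly concave in $x_i^\top b$. So $-\nabla^2L_t\succeq P_{t-1}/K$ on $B$.

Optimality over the convex set $B$ gives $\nabla L_t(\hat\beta_t)^\top D_t\ge0$ and $\nabla L_{t-1}(\hat\beta_{t-1})^\top D_t\le0$. Therefore
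$$\frac{D_t^\top P_{t-1}D_t}{K}\le\big(\nabla L_t(\hat\beta_{t-1})-\nabla L_t(\hat\beta_t)\big)^\top D_t\le\big(\nabla L_t(\hat\beta_{t-1})-\nabla L_{t-1}(\hat\beta_{t-1})\big)^\top D_t\le K|x_t^\top D_t| .$$
A first consequence is
$$|D_t|\le K/\lambda_{\min}(P_{t-1}).\tag{EC.1}$$
By Cauchy–Schwarz, a second consequence is $D_t^\top P_{t-1}D_t\le Kx_t^\top P_{t-1}^{-1}x_t$. Since $\lambda_{\min}(P_{t-1})\ge\lambda_{\min}(P_\tau)\ge1/K$, it follows that $|D_t|^4\le Kw_t$, where $w_t=|P_{t-1}^{-1}x_t|^2$.

If period $t$ is curved, the Sherman–Morrison formula gives
$$\operatorname{tr}P_{t-1}^{-1}-\operatorname{tr}P_t^{-1}=\frac{w_t}{1+x_t^\top P_{t-1}^{-1}x_t}\ge\frac{w_t}K .$$
These differences telescope. On every sample path, therefore,
$$\sum_{t>\tau,\ t\text{ curved}}w_t\le K\qquad\text{and}\qquad\sum_{t>\tau,\ t\text{ curved}}|D_t|^4\le K.\tag{EC.2}$$
The value $w_t$ is determined before $d_t$ is drawn, and a period with stock is curved with conditional probability at least $\underline h$. Hence the sum of $w_t$ over all periods $t>\tau$ with stock has expectation at most $K/\underline h$. This proves (i).

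(ii) All periods of a season without sales are curved. Since $S\ge2$, the initialization is complete by the end of the first such season. In a later such season $j$, the first price is $\pi^*_{\hat\beta_{(j-1)S}}(C,1)$ and the last is $\pi^*_{\hat\beta_{jS-1}}(C,S)$.

If these prices differ by less than $v/2$, Lemma 1 forces $|\hat\beta_{jS-1}-\hat\beta_{(j-1)S}|\ge1/K$. Some curved period of that season then has $|D_t|\ge1/K$. By (EC.2), this occurs in at most $K$ seasons. Every other such season raises $\lambda_{\min}(P_t)$ by at least $1/K$, by (EC.8) and the superadditivity of $\lambda_{\min}$. □

### Proof of Theorem 2

**Step 1: A sufficient condition.** Suppose that, for every $q$,
$$\|\delta_k\|_q\le Kk^{-3/4}\qquad(k\ge1).\tag{EC.3}$$
Then $\|N_k\|_q\le\sum_j\|\delta_j\|_{2q}^2\le K$, so $P_\beta(G_k^c)\le Kk^{-q/2}$ for every $q$. Since $\theta_k$ is bounded, Proposition 1(a) gives $\|\theta_k\|_q\le Kk^{-1/2}$.

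We have $u_{k+1}-u^*(\beta)=Du^*(\beta)\theta_k+\delta_{k+1}+O(|\theta_k|^2)$. By Lemma EC.1,
$$\big|\rho_{k+1}-\tfrac12\theta_k^\top W(\beta)\theta_k\big|\le K\big(|\theta_k||\delta_{k+1}|+|\delta_{k+1}|^2+|\theta_k|^3\big).$$
The right side has expectation at most $Kk^{-5/4}$. Proposition 1(c) now gives
$$\big|E_\beta[\rho_{k+1}]-\kappa(\beta)/k\big|\le K\alpha_k(\beta)/k .$$
For $k\ge\operatorname{dist}(\beta)^{-4}$ the bound is $Kk^{-5/4}$, and summation proves (6). Moreover,
$$\sum_{k\ge1}\alpha_k(\beta)/k\le K\big(1+\log^+(1/\operatorname{dist}(\beta))\big).\tag{EC.4}$$
So (7) holds whenever the constants in (EC.3) do not depend on $\beta$. For $\Phi_{\rm seas}$ we have $\delta_k=0$, which settles case (ii).

**Step 2: The strategy $\Phi_0$.** By the Azuma–Hoeffding inequality, $Q_k\ge\underline h^Sk/2$ outside an event of probability at most $e^{-k/K}$. For $k\ge K$, the initialization is then complete, and Theorem 1(ii) gives $\lambda_{\min}(P_{kS})\ge k/K$.

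Inequality (EC.1) holds along every possible continuation. The estimate at each node of season $k+1$ is therefore within $K/k$ of $b_k$, so $|\delta_{k+1}|\le K/k$. Since $\delta_{k+1}$ is always bounded, (EC.3) holds uniformly in $\beta$.

**Step 3: The strategy $\Phi(\epsilon)$.** In this step constants may depend on $\beta$ and $\epsilon$. The safeguard in period $S$ makes every plan after the first $\epsilon$-dispersed. Thus $U_k(\epsilon)\le1$, and Lemma EC.3 gives $\|r_k\|_q\le Kk^{-1/2}$.

Choose $r>0$ such that the ball of radius $r$ around $\beta$ lies in the interior of $B$ and in the neighborhood given by the Fact. The event $\{r_k\ge r\}$ has probability decaying faster than any power of $k$.

Suppose $r_k<r$. At each node of season $k+1$, the global maximizers of the likelihood are interior, hence zeros of its gradient. So the estimate used by $\Phi(\epsilon)$ belongs to $\mathcal B_k$.

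Furthermore, the safeguard acts at no node. To see this, consider the first node on a path at which it would act. That node has $c=1$ or $s=S$, so it is the last period with stock on some complete path. By the Fact, two of the unperturbed prices up to and including that node differ by at least $v_0/2>\epsilon$, a contradiction.

It follows that on $\{r_k<r\}$,
$$|\delta_{k+1}|\le K\operatorname{diam}\mathcal B_k\le2K\min\{r_k,\eta_k\}.$$
The bound by $r_k$ gives $\|\delta_k\|_q\le Kk^{-1/2}$, and hence $\|N_k\|_q\le K(1+\log k)$. So $P_\beta(G_k^c)$ also decays faster than any power of $k$. The bound by $\eta_k$ and Proposition 1(b) then give (EC.3). □

### Proof of Theorem 3

Fix $\psi$. Write $\mathbb P$ and $\mathbb E$ for probability and expectation when $\beta$ is first drawn uniformly from $B$. Given $\mathcal F_k$, the parameter has density proportional to $\exp L_{kS}$ on $B$. We compute all conditional expectations from this density. They are then functions of the seed and the data alone, and are defined under every $P_\beta$.

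**Step 1: The estimate is close to the posterior mean.** Define
$$e_k=\mathbf 1_{G_k}\Big(\big|\mathbb E[\theta_k\mid\mathcal F_k]\big|+\mathbb E\big[|\theta_k|^2\mid\mathcal F_k\big]\Big).$$
We claim that $\mathbb E[e_k^2]\le Kk^{-5/4}$. Since $G_k\in\mathcal F_k$, the second term contributes at most $Kk^{-2}$, by Jensen's inequality and Proposition 1(a).

For the first term, let $\chi(\beta)=\min\{1,k^{1/4}\operatorname{dist}(\beta)\}$ and $\tilde\theta_k=\chi(\beta)I(\beta)^{-1}Z_k/k$. The matrix function $\chi I^{-1}$ vanishes on the boundary of $B$ and has Lipschitz constant at most $Kk^{1/4}$. Because $Z_k\exp L_{kS}=\nabla\exp L_{kS}$, integration by parts gives
$$\big|\mathbb E[\tilde\theta_k\mid\mathcal F_k]\big|\le Kk^{-3/4}.$$
Also $|\theta_k-\tilde\theta_k|\le\eta_k+K\alpha_k(\beta)|Z_k|/k$. By Proposition 1(b),
$$\mathbb E\big[|\theta_k-\tilde\theta_k|^2\mathbf 1_{G_k}\big]\le\frac Kk\int_B\alpha_k(\beta)^2\,d\beta\le Kk^{-5/4}.$$
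Jensen's inequality completes the proof of the claim.

**Step 2: The bets cannot gain much.** With $X$ and $a_0$ from Lemma EC.4, put
$$X_{k+1}=\mathbf 1_{G_k}X(\omega_{k+1};u_{k+1},b_k),\qquad \bar X_{k+1}=\mathbb E[X_{k+1}\mid\mathcal F_k],\qquad \sigma_k=\mathbf 1_{G_k}|\delta_{k+1}| .$$
Then $\sigma_k$ is $\mathcal F_k$-measurable and $|X_{k+1}|\le K\sigma_k$. The matrix $A$ in (EC.9) does not involve $\beta$, so averaging (EC.9) over the posterior gives
$$|\bar X_{k+1}|\le K\sigma_ke_k\le\tfrac14a_0\sigma_k^2+Ke_k^2 .$$
By Hoeffding's lemma, for a sufficiently small constant $a>0$ and either sign,
$$\exp\Big(a\sum_{k=1}^n\big[\pm(X_{k+1}-\bar X_{k+1})-\tfrac14a_0\sigma_k^2\big]\Big),\qquad n\ge0,$$
is a $\mathbb P$-supermartingale starting at 1.

Let $\Xi^\pm\ge0$ be the supremum over $n$ of the sum in the exponent. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\Xi^\pm>y)\le e^{-ay}$. Put $\Xi=\Xi^++\Xi^-+K\sum_{k\ge1}e_k^2$. By Step 1, $\mathbb E[\Xi]\le K$. On every path and for every $n$,
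$$\Big|\sum_{k=1}^nX_{k+1}\Big|\le\tfrac12a_0\sum_{k=1}^n\sigma_k^2+\Xi.\tag{EC.5}$$

**Step 3: Seasons that start in $G_k$.** Now fix $\beta$ and $T$. Sums below run over $1\le k<T$ unless indicated. Put
$$D=E_\beta[N_T],\qquad D_{\rm on}=\sum E_\beta[\sigma_k^2],\qquad R_{\rm off}=\sum E_\beta[\rho_{k+1}\mathbf 1_{G_k^c}].$$
Markov's inequality gives $P_\beta(G_k^c)\le D/\sqrt k$, and thus $\sum k^{-1}P_\beta(G_k^c)^{1/2}\le K\sqrt D$.

Apply (EC.10) with $u=u_{k+1}$ and $b=b_k$, multiply by $\mathbf 1_{G_k}$, take $E_\beta$, and sum over $k$. The cubic terms have a bounded sum by Proposition 1(a). The quadratic terms are evaluated by Proposition 1(c), and the bets are bounded by (EC.5). The result is
$$\tfrac12a_0D_{\rm on}-\Gamma_0-K\sqrt D\ \le\ \text{Regret}_\beta(\psi,T)-\kappa(\beta)\log T-R_{\rm off}\ \le\ KD_{\rm on}+\Gamma_0+K\sqrt D,\tag{EC.6}$$
where
$$\Gamma_0=\Gamma_0(\beta)=K\sum_{k=1}^\infty\alpha_k(\beta)/k+E_\beta[\Xi].$$
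This function does not depend on $T$. By (EC.4) and Fubini's theorem, $\int_B\Gamma_0\le K$.

**Step 4: The remaining seasons.** Since $|u_{k+1}-u^*(\beta)-\delta_{k+1}|\le K|\theta_k|$, Lemma EC.1 gives
$$\rho_{k+1}\le K(|\delta_{k+1}|^2+|\theta_k|^2),\qquad |\delta_{k+1}|^2\le K(\rho_{k+1}+|\theta_k|^2).$$
We have $U_k\le\min\{k,U_T\}$, so $\sum U_k^2/k^2\le2U_T$. Lemma EC.3 and Cauchy–Schwarz therefore give
$$\sum E_\beta\big[|\theta_k|^2\mathbf 1_{G_k^c}\big]\le K\sum k^{-1}P_\beta(G_k^c)^{1/2}+KE_\beta[U_T]\le K\big(\sqrt D+E_\beta[U_T]\big).$$

A plan $u_j$ counted by $U_T$ is more than $v/4$ away from both $u^*(b_{j-1})$ and $u^*(\beta)$. It thus has both $|\delta_j|^2\ge1/K$ and $\rho_j\ge1/K$. Hence
$$E_\beta[U_T]\le K\min\{D,\ 1+D_{\rm on}+R_{\rm off}\}.$$
Combining the last three displays yields
$$R_{\rm off}\le K(D+\sqrt D),\qquad D\le K\big(1+D_{\rm on}+R_{\rm off}+\sqrt D\big).$$

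Insert these bounds and $D_{\rm on}\le D$ into (EC.6). Then $\text{Regret}_\beta(\psi,T)-\kappa(\beta)\log T$ lies between $D/K-K\sqrt D-K-\Gamma_0$ and $KD+K\sqrt D+\Gamma_0$. Finally, $K\sqrt D\le D/(2K)+K^3/2$. This proves (8), with $\Gamma_\psi$ equal to $\Gamma_0$ plus a constant. □

### Proof of Theorem 4

Replace "$(v/2)$-dispersed" by "within distance $\nu$ of $u^*(B)$", and the distance $v/4$ by $\nu$. Condition (M2) replaces Lemma EC.1, and (M3) replaces Lemma EC.2. Letting $b\to\beta$ in (M3) gives $\lambda_{\min}(I(\beta))\ge1/K$ in the interior of $B$, and hence on $B$ by continuity. In Lemma EC.3, take $q>d$.

The proofs of Lemmas EC.3 and EC.4, Proposition 1, Step 1 of Theorem 2, Theorem 3 and Corollary 1 use no other property of the model beyond (M1). □

## EC.2. Auxiliary Lemmas

**Lemma EC.1.** *There is a Lipschitz, uniformly positive definite matrix function $H$ on $B$ such that $W=(Du^*)^\top H\,Du^*$ and, for all $\beta$ and all plans $u$, with $e=u-u^*(\beta)$,*
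$$|e|^2/K\le\rho(u,\beta)\le K|e|^2,\qquad\big|\rho(u,\beta)-\tfrac12e^\top H(\beta)e\big|\le K|e|^3.\tag{EC.7}$$

**Lemma EC.2.** *If $u$ is $\epsilon$-dispersed, then for all $b,\beta\in B$,*
$$\mathrm{KL}\big(f(\cdot\mid u,\beta)\,\|\,f(\cdot\mid u,b)\big)\ge\epsilon^2|b-\beta|^2/K.$$

**Lemma EC.3.** *For every strategy and every $\beta\in B$ there are random variables $\zeta_k\ge0$ with $\|\zeta_k\|_q\le K\sqrt k$ for all $q$, such that for every $\epsilon>0$,*
$$r_k\le K_\epsilon\big(\zeta_k+U_k(\epsilon)\big)/k.$$
*Here $K_\epsilon$ depends only on $\epsilon$ and the model primitives.*

**Lemma EC.4.** *For a plan $u$ and $b,\beta\in B$, put $\delta=u-u^*(b)$ and $\theta=b-\beta$. Define the bet and its mean by*
$$X(\omega;u,b)=\delta^\top H(b)Du^*(b)I(b)^{-1}\nabla_b\log f(\omega\mid u,b),\qquad \mathcal X=\sum_\omega f(\omega\mid u,\beta)X(\omega;u,b),$$
*and let $A=H(b)Du^*(b)I(b)^{-1}I(u,b)$. Then $|X|\le K|\delta|$ and*
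$$|\mathcal X+\delta^\top A\theta|\le K|\delta||\theta|^2.\tag{EC.9}$$
*Moreover, for a constant $a_0>0$ that depends only on the model primitives,*
$$a_0|\delta|^2-K|\theta|^3\le\rho(u,\beta)-\tfrac12\theta^\top W(\beta)\theta+\mathcal X\le K|\delta|^2+K|\theta|^3.\tag{EC.10}$$

### Proof of Lemma EC.1

For a node $n$, let $\mu_n(u,\beta)\ge\underline h^S$ be the probability of reaching it. Let $g_n$ be the function maximized in (1) at its state, $\pi_n$ the maximizer, and $u(n)$ the price of the plan. Summing (1) along a season and taking expectations gives
$$\rho(u,\beta)=\sum_n\mu_n(u,\beta)\big[g_n(\pi_n)-g_n(u(n))\big].$$
Integrating (2) and using $1\le\dot\varphi\le K$ shows that the bracket lies between $(u(n)-\pi_n)^2/K$ and $K(u(n)-\pi_n)^2$. By Taylor's formula it also equals
$$\tfrac12a_n(u(n)-\pi_n)^2+O(|u(n)-\pi_n|^3),$$
where $a_n=-\ddot g_n(\pi_n)=|\beta_1|\dot h(z)(1+\dot m(z))$ at $z=\beta_0+\beta_1\pi_n$.

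Since $\mu_n$ is Lipschitz in $u$, (EC.7) holds for the diagonal matrix $H(\beta)$ with entries $\mu_n(u^*(\beta),\beta)a_n$. These entries are positive and $C^1$ in $\beta$. Grouping the nodes by state gives the formula for $W$. □

### Proof of Lemma EC.2

Let $x$ and $\tilde x$ be the vectors $(1,p)^\top$ of two prices at least $\epsilon$ apart. As in DZ, bounding the smallest eigenvalue by the determinant divided by the trace gives
$$\lambda_{\min}(xx^\top+\tilde x\tilde x^\top)\ge\epsilon^2/(2+2p_h^2).\tag{EC.8}$$
By the chain rule, the divergence is the sum of the Bernoulli divergences at the nodes, with weights $\mu_n(u,\beta)\ge\underline h^S$. By Pinsker's inequality, the divergence at a node with vector $x$ is at least $2(\min_J\dot h)^2(x^\top(b-\beta))^2$. Keep the two nodes whose prices are at least $\epsilon$ apart, and apply (EC.8). □

### Proof of Lemma EC.3

Define
$$M_k(b)=\sum_{j\le k}\Big(\nabla_b\log f(\omega_j\mid u_j,b)-E_\beta\big[\nabla_b\log f(\omega_j\mid u_j,b)\mid\mathcal F_{j-1}\big]\Big)$$
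and $\zeta_k=1+\sup_B|M_k|$. For fixed $b$, both $M_k(b)$ and its Jacobian $DM_k(b)$ are martingales with uniformly bounded increments. For $q>2$, the Sobolev inequality on a rectangle (Adams and Fournier 2003, Theorem 4.12) states that every $C^1$ function $M$ satisfies
$$\sup_B|M|^q\le K\int_B\big(|M|^q+|DM|^q\big).$$
Applying it to $M_k$ and taking expectations gives $\|\zeta_k\|_q\le K\sqrt k$. Smaller $q$ follow by monotonicity of the norms.

Let $b$ maximize $L_{kS}+R$, and let $\mathrm{KL}_j\ge0$ be the divergence in Lemma EC.2 for the plan $u_j$. Then $L_{kS}(b)-L_{kS}(\beta)+\sum_{j\le k}\mathrm{KL}_j$ is the line integral of $M_k$ from $\beta$ to $b$. Since $|\nabla R|\le K$, Lemma EC.2 gives
$$0\le(L_{kS}+R)(b)-(L_{kS}+R)(\beta)\le K\zeta_k|b-\beta|-(k-U_k(\epsilon))\,\epsilon^2|b-\beta|^2/K .$$
Thus $(k-U_k(\epsilon))|b-\beta|\le K_\epsilon\zeta_k$. Add $U_k(\epsilon)|b-\beta|\le U_k(\epsilon)\operatorname{diam}B$ and divide by $k$. □

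### Proof of Lemma EC.4

The bound $|X|\le K|\delta|$ is immediate. Write $\ell(\omega)=\nabla_b\log f(\omega\mid u,b)$. Taylor's formula gives
$$f(\omega\mid u,\beta)=f(\omega\mid u,b)\big(1-\ell(\omega)^\top\theta\big)+O(|\theta|^2).$$
Under $f(\cdot\mid u,b)$, the vector $\ell$ has mean zero and covariance $I(u,b)$. Hence $\sum_\omega f(\omega\mid u,\beta)\ell(\omega)=-I(u,b)\theta+O(|\theta|^2)$, which proves (EC.9). In particular, $|\mathcal X|\le K|\delta||\theta|$.

For (EC.10), put $e=u-u^*(\beta)=\delta+Du^*(\beta)\theta+O(|\theta|^2)$, and let $\Lambda\ge1$ be a large constant.

*Case 1: $|\delta|\ge\Lambda|\theta|$.* For large $\Lambda$ we have $|\delta|/2\le|e|\le2|\delta|$. By Lemma EC.1, $|\delta|^2/K\le\rho(u,\beta)\le K|\delta|^2$, with $K$ independent of $\Lambda$. The terms $\frac12\theta^\top W\theta$ and $\mathcal X$ are at most $K|\delta|^2/\Lambda$ in absolute value. Fixing $\Lambda$ large enough gives (EC.10).

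*Case 2: $|\delta|<\Lambda|\theta|$.* Now $|e|\le K|\theta|$, and Lemma EC.1 gives
$$\rho(u,\beta)=\tfrac12\delta^\top H(\beta)\delta+\delta^\top H(\beta)Du^*(\beta)\theta+\tfrac12\theta^\top W(\beta)\theta+O(|\theta|^3).$$
Since $I(u,b)=I(b)+O(|\delta|)$, and $H$ and $Du^*$ are Lipschitz, we have $A=H(\beta)Du^*(\beta)+O(|\theta|)$. By (EC.9), $\mathcal X$ cancels the cross term up to $O(|\theta|^3)$. The middle expression in (EC.10) therefore equals $\frac12\delta^\top H(\beta)\delta+O(|\theta|^3)$, and (EC.10) follows because $H$ is bounded and uniformly positive definite. □
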